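\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\jac}{\mathrm{Jac}}
\newcommand{\cljac}{\mathrm{Jac}^c}
\newcommand{\xstar}{x^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\res}{res}
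\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{An Elementary Proof of Path Differentiability for Solutions to Strongly Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bolte, Pauwels and Silveti-Falls proved that a strongly monotone inclusion with path differentiable data has a path differentiable solution, and that formal differentiation of the forward-backward equation yields a conservative Jacobian for it. We give a short proof of their theorem, starting from the definitions. It uses no implicit function theorem and quotes no result of conservative calculus. The nonsmooth analysis reduces to one observation: Clarke Jacobians inherit the closed convex constraints satisfied by difference quotients. The proof gives contractivity on a larger interval of stepsizes. After one estimate is changed, it gives the Jacobian formula for every positive stepsize.
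\end{abstract}

\noindent\textbf{Key words.} Monotone inclusion, implicit differentiation, Clarke Jacobian, conservative Jacobian, path differentiability.

\smallskip
\noindent\textbf{AMS subject classifications.} 49J40, 49J52, 49J53, 49K40, 47H05.

\section{Introduction}

We study how the solution $\xstar(\theta)$ of
\begin{equation}\label{eq:problem}
0\in\A_\theta(x)+\B_\theta(x)
\end{equation}
varies with the parameter $\theta$. Here $\A_\theta\colon\R^n\rightrightarrows\R^n$ is maximal monotone, $\B_\theta\colon\R^n\to\R^n$ is monotone and Lipschitz, and one of the two is strongly monotone. The main theorem of Bolte, Pauwels and Silveti-Falls \cite[Section 3.3]{BPS} says that $\xstar$ is path differentiable when $\B$ and the resolvent of $\A$ are. It also says that inserting their Clarke Jacobians in the classical formula for an implicit derivative produces a conservative Jacobian for $\xstar$. Our purpose is to simplify the proof. We first describe the existing arguments and what we borrow from them.

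\paragraph{Variational analytic methods}
Under strong monotonicity, the forward-backward map with a small stepsize is a contraction \cite[Proposition 26.16]{BC}. The use of such a contraction to control perturbed solutions is classical, see Dafermos \cite{Dafermos}. Wachsmuth \cite{Wachsmuth} applies it to \eqref{eq:problem} with both operators perturbed and obtains directional differentiability. Our contraction and Lipschitz estimates are these standard ones.

\paragraph{Conservative implicit differentiation}
The proof in \cite{BPS} bounds a product of Clarke Jacobians in two separate cases, takes its convex hull, applies the conservative implicit function theorem \cite[Corollary 1]{BLPS}, and then returns to the original product. Three results lie behind that application.
\begin{enumerate}
\item[(a)] A convex-valued conservative Jacobian contains the Clarke Jacobian \cite[Theorem 1]{BLPS}. This extends \cite[Theorem 1 and Corollary 1]{BP}, whose proofs use countable families of measurable selections, Fubini's theorem, and the fact that Clarke's construction is unchanged when a null set is removed.
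\item[(b)] Clarke's implicit function theorem for Lipschitz maps \cite[Section 7.1]{Clarke}.
\item[(c)] An implicit function already known to be locally Lipschitz can be differentiated along curves \cite[Theorem 2]{BLPS}.
\end{enumerate}
We keep the idea of (c), which becomes the calculation in Step 3 below. We need neither (a) nor (b).

\paragraph{Iterative differentiation}
Bolte, Pauwels and Vaiter \cite{BPV} obtain a conservative Jacobian for the fixed point of a contraction from a second fixed point problem, posed on compact sets of matrices. Convergence rates are studied further in \cite{GPS}. Both papers refer to \cite{BLPS} for the implicit formula. In their setting one can avoid (b) by combining the contraction estimate with (c), see \cite[Remark 2]{BPV}. This is the shortest earlier route that we know. It takes as given a conservative Jacobian whose $x$-block has norm less than one. To obtain that object for \eqref{eq:problem}, it still relies on (a) for the conservativity of the Clarke Jacobians of the data, on the product rule, and on a bound for blocks of joint Clarke Jacobians.

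\paragraph{Our approach and what it removes}
We test Clarke Jacobians against one direction at a time. If the difference quotients in a direction $v$ stay in a closed convex set, then every matrix of the Clarke Jacobian maps $v$ into that set (Lemma~\ref{lem:quotients}). This fact has a two-sentence proof, and we do not regard it as new. Its interest is that it settles both nonsmooth issues in the theorem. Directions that leave $\theta$ fixed give the matrix bounds. The velocity of a curve gives the chain rule, with none of the selection and null set arguments behind (a). What remains is to differentiate two identities along a curve and eliminate one unknown.

\paragraph{Main results}
Theorem~\ref{thm:main} contains all the conclusions of the theorem of \cite{BPS}: contractivity, uniqueness, path differentiability and the formula. The two cases of strong monotonicity are treated together, and the stepsize bound $2\alpha/(\alpha+\beta)^2$ is relaxed to $2\alpha/\beta^2$. The complete proof consists of Lemmas~\ref{lem:quotients} and~\ref{lem:clarke} and the four steps of Section~\ref{sec:main}. As a complement, Proposition~\ref{prop:allsteps} shows that only the contractivity claim needs a small stepsize.

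\subsection{Organization of the Paper}
Section~\ref{sec:background} gives the definitions and the two lemmas. Section~\ref{sec:monotone} proves the theorem and its complement, and Section~\ref{sec:conclusion} concludes. The appendix explains why the strongly monotone operator must be the same one for all $\theta$.

\section{Background}\label{sec:background}

\paragraph{Notation}
Vectors carry the Euclidean norm, $\opnorm{\cdot}$ is the induced matrix norm, and $\Id$ denotes the identity map or matrix. A set-valued map on an open set $\Omega\subset\R^k$ is locally bounded with closed graph exactly when the part of its graph above each compact subset of $\Omega$ is compact.

\subsection{Monotone operators}
For $a\geq0$, we call $\A\colon\R^n\rightrightarrows\R^n$ \emph{$a$-monotone} if $\ip{u-u',x-x'}\geq a\norm{x-x'}^2$ whenever $u\in\A(x)$ and $u'\in\A(x')$. This is monotonicity for $a=0$ and strong monotonicity for $a>0$. If $\A$ is maximal monotone and $\gamma>0$, the resolvent $\mathcal{R}_{\gamma\A}=(\Id+\gamma\A)^{-1}$ is single-valued and defined on all of $\R^n$ \cite[Chapter 23]{BC}. Since $y-\mathcal{R}_{\gamma\A}(y)\in\gamma\A(\mathcal{R}_{\gamma\A}(y))$, the $a$-monotonicity of $\A$ reads
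\begin{equation}\label{eq:resolvent}
(1+\gamma a)\norm{h}^2\leq\ip{h,y-y'},\qquad\text{where } h=\mathcal{R}_{\gamma\A}(y)-\mathcal{R}_{\gamma\A}(y').
\end{equation}

\subsection{Clarke Jacobians and path differentiability}
In this subsection, $\Omega\subset\R^k$ is open and $f\colon\Omega\to\R^m$ is locally Lipschitz.

\begin{definition}[Clarke Jacobian]
The set $\cljac_f(z)$ is the convex hull of all limits of classical Jacobians $\jac_f(z_j)$, taken along points of differentiability $z_j\to z$.
\end{definition}

The map $\cljac_f$ has nonempty values by Rademacher's theorem, is locally bounded, and has a closed graph \cite[Proposition 2.6.2]{Clarke}. These basic properties are all that the proof quotes from nonsmooth analysis.

\begin{definition}[Conservative Jacobian \cite{BP}]
Let $\J\colon\Omega\rightrightarrows\R^{m\times k}$ be locally bounded, with nonempty values and closed graph. It is a \emph{conservative Jacobian} for $f$ if every absolutely continuous curve $z\colon[0,1]\to\Omega$ satisfies
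\begin{equation}\label{eq:chain}
\J(z(t))\,\dot z(t)=\Big\{\frac{d}{dt}f(z(t))\Big\}\qquad\text{for almost every }t.
\end{equation}
If such a map exists, $f$ is \emph{path differentiable}.
\end{definition}

\begin{lemma}[From difference quotients to Clarke Jacobians]\label{lem:quotients}
Let $z\in\Omega$ and $v\in\R^k$, and let $C\subset\R^m$ be closed and convex. Suppose that
\[
\frac{f(z'+sv)-f(z')}{s}\in C
\]
for all $z'$ near $z$ and all small $s>0$. Then $\cljac_f(z)\,v\subset C$.
\end{lemma}
\begin{proof}
Letting $s\downarrow0$ gives $\jac_f(z')v\in C$ at every point of differentiability $z'$ near $z$. The set of matrices $\{M: Mv\in C\}$ is closed and convex, so it contains $\cljac_f(z)$.
\end{proof}

The next statement is known \cite{BP,BLPS}, and is deduced there from result (a) of the introduction. We prove it directly. Examining the Clarke derivative only in the direction of a curve is the viewpoint of Valadier \cite{Valadier} and of Borwein and Moors \cite{BM}.

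\begin{lemma}[Chain rule for Clarke Jacobians]\label{lem:clarke}
If $f$ is path differentiable, then $\cljac_f$ satisfies \eqref{eq:chain}.
\end{lemma}
\begin{proof}
Let $\J$ be conservative for $f$. It suffices to show that $\J(z)v=\{w\}$ implies $\cljac_f(z)v=\{w\}$. Let $C$ be a closed ball of positive radius centered at $w$. Since $\J$ is locally bounded with closed graph, $\J(z')v\subset C$ for all $z'$ near $z$. Integrating \eqref{eq:chain} along short segments $[z',z'+sv]$ shows that the quotients in Lemma~\ref{lem:quotients} are averages of points of $C$, so they lie in $C$. Thus the nonempty set $\cljac_f(z)v$ lies in every such ball.
\end{proof}

\section{Solutions to monotone inclusions}\label{sec:monotone}

\subsection{Standing assumption and the residual equation}
We work in the setting of \cite[Section 3.1]{BPS}.

\begin{assumption}[Path differentiable data]\label{ass:data}
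The set $\Theta\subset\R^p$ is nonempty and open, and $\gamma>0$. For every $\theta\in\Theta$, the operators $\A_\theta\colon\R^n\rightrightarrows\R^n$ and $\B_\theta\colon\R^n\to\R^n$ are maximal monotone and \eqref{eq:problem} has a solution. The maps $T(\theta,y):=\mathcal{R}_{\gamma\A_\theta}(y)$ and $\B(\theta,x):=\B_\theta(x)$ are locally Lipschitz and path differentiable on $\Theta\times\R^n$.
\end{assumption}

Define the forward-backward map and its residual by
\[
H(\theta,x):=T(\theta,x-\gamma\B_\theta(x)),\qquad \res(\theta,x):=x-H(\theta,x).
\]
Both are locally Lipschitz. By the definition of the resolvent, $x$ solves \eqref{eq:problem} if and only if $\res(\theta,x)=0$. The matrices that arise when $H$ is differentiated formally make up the set
\[
\D(\theta,x):=\big\{(U,V,W,Z):\ [U\ V]\in\cljac_T(\theta,x-\gamma\B_\theta(x)),\ [W\ Z]\in\cljac_{\B}(\theta,x)\big\},
\]
where $U,W\in\R^{n\times p}$ and $V,Z\in\R^{n\times n}$. These Clarke Jacobians are taken jointly in both variables. Like them, $\D$ is locally bounded, with nonempty values and closed graph.

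\subsection{Strong monotonicity gives path differentiable solutions}\label{sec:main}

\begin{theorem}[Path differentiability under strong monotonicity]\label{thm:main}
Let Assumption~\ref{ass:data} hold, and let $a,b\geq0$ and $\beta>0$, with $\alpha:=a+b>0$. Suppose that, for every $\theta\in\Theta$, the operator $\A_\theta$ is $a$-monotone and $\B_\theta$ is $b$-monotone and $\beta$-Lipschitz. If $\gamma<2\alpha/\beta^2$, then the following hold.
\begin{enumerate}
\item[\rm(i)] There is $q<1$ such that $\opnorm{V(\Id-\gamma Z)}\leq q$ for all $(\theta,x)\in\Theta\times\R^n$ and all $(U,V,W,Z)\in\D(\theta,x)$.
\item[\rm(ii)] The solution $\xstar(\theta)$ of \eqref{eq:problem} is unique, and $\xstar$ is locally Lipschitz on $\Theta$.
\item[\rm(iii)] The map $\xstar$ is path differentiable, with conservative Jacobian
\begin{equation}\label{eq:formula}
\J_{\xstar}(\theta):=\big\{(\Id-V(\Id-\gamma Z))^{-1}(U-\gamma VW):\ (U,V,W,Z)\in\D(\theta,\xstar(\theta))\big\}.
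\end{equation}
\end{enumerate}
\end{theorem}

The theorem of \cite{BPS} is the case $(a,b)=(\alpha,0)$ or $(0,\alpha)$ with $\gamma<2\alpha/(\alpha+\beta)^2$. The property called contractivity there is the bound in (i) at $x=\xstar(\theta)$.

\begin{proof}
\emph{Step 1: contractivity.} By \eqref{eq:resolvent}, each $T(\theta,\cdot)$ is Lipschitz with constant $\kappa:=1/(1+\gamma a)$. For $d=x-x'$ and $e=\B_\theta(x)-\B_\theta(x')$, expanding the square gives
\[
\norm{d-\gamma e}^2\leq(1-2\gamma b+\gamma^2\beta^2)\norm{d}^2.
\]
So each $\Id-\gamma\B_\theta$ is Lipschitz with constant $\lambda:=(1-2\gamma b+\gamma^2\beta^2)^{1/2}$. The condition on $\gamma$ says that $\lambda^2<1+2\gamma a$. Hence $q:=\kappa\lambda<1$, and each $H(\theta,\cdot)$ is $q$-Lipschitz.

Now take any $d\in\R^n$ and use Lemma~\ref{lem:quotients} in the direction $(0,d)$. Apply it to $T$ with $C=\{h:\norm{h}\leq\kappa\norm{d}\}$, and to $\B$ with $C=\{e:\norm{d-\gamma e}\leq\lambda\norm{d}\}$. This gives $\opnorm{V}\leq\kappa$ and $\opnorm{\Id-\gamma Z}\leq\lambda$ for every element of $\D(\theta,x)$, which proves (i). With $c:=1-q>0$, the triangle inequality yields
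\begin{equation}\label{eq:lower}
\norm{\res(\theta,x)-\res(\theta,x')}\geq c\norm{x-x'},\qquad
\norm{(\Id-V(\Id-\gamma Z))d}\geq c\norm{d}.
\end{equation}

\emph{Step 2: uniqueness and Lipschitz continuity.} By the first inequality in \eqref{eq:lower}, $\res(\theta,\cdot)$ has only one zero. Since $\res(\theta,\xstar(\theta))=0=\res(\theta',\xstar(\theta'))$, the same inequality gives
\[
c\norm{\xstar(\theta)-\xstar(\theta')}\leq\norm{\res(\theta,\xstar(\theta'))-\res(\theta',\xstar(\theta'))}.
\]
Letting $\theta\to\theta'$ shows that $\xstar$ is continuous. Therefore, for $\theta,\theta'$ near a given $\theta_0$, both arguments on the right lie in a neighborhood of $(\theta_0,\xstar(\theta_0))$ on which $\res$ has a Lipschitz constant $L$. The right side is then at most $L\norm{\theta-\theta'}$, which proves (ii).

\emph{Step 3: the chain rule.} Let $t\mapsto\theta(t)$ be an absolutely continuous curve in $\Theta$, and put $x(t):=\xstar(\theta(t))$. Define $y(t)$ by the first of the two identities
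\[
y=x-\gamma\B(\theta,x),\qquad x=T(\theta,y).
\]
The curves $x$ and $y$ are absolutely continuous, because $\xstar$ and $\B$ are locally Lipschitz. Apply Lemma~\ref{lem:clarke} to $\B$ along $(\theta,x)$ and to $T$ along $(\theta,y)$. For $t$ outside a single null set, every $(U,V,W,Z)\in\D(\theta(t),x(t))$ satisfies
\[
\dot y=\dot x-\gamma(W\dot\theta+Z\dot x),\qquad \dot x=U\dot\theta+V\dot y.
\]
Eliminating $\dot y$ gives $(\Id-V(\Id-\gamma Z))\dot x=(U-\gamma VW)\dot\theta$. The matrix on the left is invertible by \eqref{eq:lower}. Hence $\J_{\xstar}$ satisfies \eqref{eq:chain}.

\emph{Step 4: the graph.} The values of $\J_{\xstar}$ are nonempty because those of $\D$ are. Let $K\subset\Theta$ be compact. Since $\xstar$ is continuous, the graph of $\theta\rightrightarrows\D(\theta,\xstar(\theta))$ above $K$ is compact. The expression in \eqref{eq:formula} is continuous on this set, since the inverse exists at each of its points. So the graph of $\J_{\xstar}$ above $K$ is compact. Thus $\J_{\xstar}$ is locally bounded with closed graph, which proves (iii).
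\end{proof}

\subsection{Beyond contractivity}

Steps 2 to 4 use the monotonicity constants and the bound on $\gamma$ only through \eqref{eq:lower}. Those inequalities hold for all stepsizes, with a different constant. The first is a form of the classical error bound for the natural residual \cite{Pang}. A related invertibility statement for equilibrium networks appears in \cite{WK}.

\begin{proposition}[Arbitrary stepsizes]\label{prop:allsteps}
Conclusions {\rm(ii)} and {\rm(iii)} of Theorem~\ref{thm:main} hold without the condition $\gamma<2\alpha/\beta^2$.
\end{proposition}
\begin{proof}
Suppose that $d,e,h\in\R^n$ satisfy
\begin{equation}\label{eq:triple}
\ip{d,e}\geq b\norm{d}^2,\qquad\norm{e}\leq\beta\norm{d},\qquad(1+\gamma a)\norm{h}^2\leq\ip{h,d-\gamma e}.
\end{equation}
With $r:=d-h$, the last inequality becomes
\[
\gamma a\norm{d}^2+\gamma\ip{d,e}+(1+\gamma a)\norm{r}^2\leq\ip{r,(1+2\gamma a)d+\gamma e}.
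\]
The first two then give $\norm{d-h}\geq c\norm{d}$, where $c:=\gamma\alpha/(1+2\gamma a+\gamma\beta)$.

By \eqref{eq:resolvent}, conditions \eqref{eq:triple} hold for $d=x-x'$, $e=\B_\theta(x)-\B_\theta(x')$ and $h=H(\theta,x)-H(\theta,x')$. They also hold for any $d$, with $e=Zd$ and $h=V(d-\gamma e)$. Indeed, the first two define a closed convex set of vectors $e$, so Lemma~\ref{lem:quotients} applies to $\B$ in the direction $(0,d)$. For fixed $d$ and $e$, the third defines a closed convex set of vectors $h$, so the lemma applies to $T$ in the direction $(0,d-\gamma e)$. This proves both parts of \eqref{eq:lower}, and Steps 2 to 4 are unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Strong monotonicity makes the solution of \eqref{eq:problem} unique and locally Lipschitz before any derivative is taken, so an implicit function theorem is unnecessary. Lemma~\ref{lem:quotients} carries the same estimates over to Clarke Jacobians and also supplies their chain rule. Formula \eqref{eq:formula} then follows by linear elimination.

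\paragraph{Choice of $\gamma$}
The role of the stepsize is raised as a question in \cite[Section 6]{BPS}. By Proposition~\ref{prop:allsteps}, every $\gamma$ for which Assumption~\ref{ass:data} holds gives a conservative Jacobian. We do not claim that the sets \eqref{eq:formula} obtained from different stepsizes coincide at every point.

\appendix
\section{Appendix}

In \cite{BPS}, strong monotonicity of $\A_\theta$ or $\B_\theta$ is assumed uniformly in $\theta$. Theorem~\ref{thm:main} takes this to mean that the same operator is strongly monotone for all $\theta$. Nothing is lost by this reading, because the statement is false if the choice of operator may vary with $\theta$.

\begin{example}[Switching the strongly monotone operator]
Let $n=p=1$, $\Theta=\R$ and $\gamma>0$. Put $\theta_\pm:=\max(\pm\theta,0)$ and $\sigma_r(x):=\sign(x)\max(|x|-r,0)$, and take
\[
\A_\theta=\sigma_{\theta_+},\qquad\B_\theta=\sigma_{\theta_-},\qquad\text{so that}\qquad T(\theta,y)=y-\frac{\gamma}{1+\gamma}\,\sigma_{\theta_+}(y).
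\]
Both operators are maximal monotone and $1$-Lipschitz. For each $\theta$ one of them is the identity, and $\xstar\equiv0$. The maps $T$ and $\B$ are Lipschitz and semialgebraic, hence path differentiable \cite[Proposition 2]{BP}.

Near $(\theta,0)$, the map $T$ equals its second argument if $\theta>0$, and $\B$ vanishes if $\theta<0$. Letting $\theta\to0$ from each side gives $[0\ 1]\in\cljac_T(0,0)$ and $[0\ 0]\in\cljac_{\B}(0,0)$. For these matrices $V(1-\gamma Z)=1$. So contractivity fails, and the inverse in \eqref{eq:formula} does not exist.
\end{example}

\begin{remark}[What survives switching]
Suppose that $(a,b)$ is $(\alpha,0)$ or $(0,\alpha)$ depending on $\theta$, and that $\gamma<2\alpha/\beta^2$. The first paragraph of Step 1 concerns one $\theta$ at a time, so the maps $H(\theta,\cdot)$ still share a Lipschitz constant $q<1$, and Step 2 applies. The composition $H$ is path differentiable \cite[Lemma 5]{BP}, and Lemma~\ref{lem:quotients} gives $\opnorm{V}\leq q$ for $[U\ V]\in\cljac_H(\theta,x)$. Steps 3 and 4, with $(H,0)$ in place of $(T,\B)$, show that $\xstar$ remains path differentiable, with conservative Jacobian
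\[
\theta\rightrightarrows\{(\Id-V)^{-1}U:\ [U\ V]\in\cljac_H(\theta,\xstar(\theta))\}.
\]
\end{remark}

\end{document}
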